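# The Minimax Regret of Network Bandits with Fourier-Sparse Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with network interference, a learner repeatedly assigns treatments to $N$ units whose rewards depend on one another's treatments. Agarwal, Agarwal, Masoero and Whitehouse (2024) observed that a sparse network gives each unit's reward a small number $k$ of non-zero Fourier coefficients. From this fact alone they obtained regret of order $N^{1/3}(kT)^{2/3}$ over $T$ rounds when the network is unknown. We show that this is essentially the best rate Fourier sparsity can give, in all three parameters at once. For any polynomial horizon and any $k$ above a power of $\log N$, every adaptive algorithm has regret $\Omega(\min\{T,N^{1/3-\varepsilon}(kT)^{2/3}\})$ on some $k$-sparse instance with independent Gaussian noise. For explore-then-commit algorithms the rate is optimal up to a universal constant. The hard instances are built from norms of random polynomials over a finite field. We analyse them through a Gaussian symmetrization that reduces adaptive observations of a sum to observations of one summand.

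## 1 Introduction

A platform that tests discounts on many goods cannot evaluate each good in isolation, because one price shifts the demand for others. With $N$ units and $\mathcal A$ treatments, such *interference* produces a bandit with $\mathcal A^N$ arms. Learning is then feasible only under a structural assumption.

Agarwal et al. [1] assume that each unit responds to at most $s$ units, and deduce that its reward has at most $k=\mathcal A^s$ non-zero Fourier coefficients. When the network is unknown, they explore uniformly, fit a Lasso for each unit, and commit. Their Theorem 5.1 gives regret $O((N\log\mathcal A)^{1/3}(kT)^{2/3})$ at constant confidence. Its proof uses the network only through Fourier sparsity.

There are reasons to hope for a better use of this sparsity. The factor $N^{1/3}$ comes from a union bound over all $\mathcal A^N$ characters under a passive design. An adaptive learner could instead exploit the algebra of the characters, explore among actions that are already nearly optimal, and pool the $N$ independent observations it receives in each round. We prove that none of this improves any exponent.

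**Contributions.**

(i) We prove the lower bound $\Omega(\min\{T,N^{1/3-\varepsilon}(kT)^{2/3}\})$ for all algorithms (Theorem 4.1). For fixed $\mathcal A$, polynomial $T$ and $k=(\log N)^{\omega(1)}$, this determines the minimax regret under Fourier sparsity up to a factor $N^{o(1)}$.

(ii) For explore-then-commit algorithms, including those that choose when to stop by cross-validation, we match the upper bound up to a universal constant (Theorem 5.1).

(iii) We give a general reduction (Lemma B.5). If adaptive Gaussian measurements of one random function hide a planted point, then so do adaptive Gaussian measurements of sums of many such functions.

These lower bounds concern the Fourier-sparse class. They cannot hold for the smaller class of sparse networks, where an elementary estimator does better (Proposition 3.1). Together, the results show that passing from the network to its Fourier sparsity costs a factor of at least $(Nk)^{1/3}N^{-o(1)}$ in the regime of (i), once $T\ge Nk^2$, whatever algorithm is run afterwards.

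## 2 Related Work

**Bandits with interference.** Jamshidi et al. [2] prove graph-dependent upper and lower bounds of order $\sqrt T$ for known networks. Wang et al. [3] study unknown sparse *linear* spillovers. In our normalization, their upper and lower bounds are $\tilde O((sT)^{2/3})$ and $\Omega(\sqrt{sT})$. Gleich et al. [4] give a $\log T$ lower bound on the cost of discovering the network. None of these addresses the optimality of the Fourier rate in [1].

**Sparse linear bandits.** The closest lower bounds are $\Omega(k^{1/3}T^{2/3})$ by Hao et al. [5], which [1] invokes, and its improvement to $\Omega((kT)^{2/3})$ by Jang et al. [6]. We borrow their principle of making informative actions expensive. Their bounds use purpose-built action sets and one observation per round. They also contain no logarithm of the ambient dimension, which here is the polynomial factor $N$. In our problem the features are fixed, and every action has all its features equal to $\pm1$.

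**Algebraic and probabilistic tools.** Our validity test adapts the Hadamard-code product test of Arora et al. [7]. Lemma B.3 combines the collision argument behind the leftover hash lemma [8] with a moment method for random polynomials, as used by Ben-Eliezer et al. [9]. Lemma B.2 is a rank bound of the kind found in Keevash and Sudakov [10]. Steinhardt et al. [11] show that parities are hard to learn when each sample communicates few bits. Lemma B.5 is in that spirit, but handles noisy sums, after which the samples are no longer independent.

## 3 Model & Background

### 3.1 Problem Set-up

As in [1], let $\mathcal A\ge2$ be a power of two. We identify treatment vectors with $\mathbb F_2^p$, where $p=N\log_2\mathcal A$. In round $t$ the learner chooses $\mathbf a_t$ and observes
$$R_{nt}=r_n(\mathbf a_t)+Z_{nt},\qquad n\in[N].$$
The functions $r_n:\mathbb F_2^p\to[0,1]$ are unknown, and the $Z_{nt}$ are independent and 1-sub-Gaussian. All our lower bounds use standard Gaussian noise. With $\bar r=N^{-1}\sum_n r_n$, the regret is
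$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{\mathbf a}\bar r(\mathbf a)-\bar r(\mathbf a_t)\Big).$$
The learner may randomize, and it knows all the size parameters.

### 3.2 Background on Discrete Fourier Analysis

Every real function on $\mathbb F_2^p$ has a unique expansion $\sum_S\theta_S\chi_S$ in the characters $\chi_S(\mathbf a)=(-1)^{\langle S,\mathbf a\rangle}$. It is *$k$-sparse* if at most $k$ coefficients are non-zero. Any function of $m$ affine forms over $\mathbb F_2$ is $2^m$-sparse, as one sees by expanding the outer function.

### 3.3 Model: Two Notions of Sparsity

An instance is *$k$-sparse* if every $r_n$ is. It is an *$s$-network* if every $r_n$ depends on the treatments of at most $s$ units. Every $s$-network is $\mathcal A^s$-sparse.

**Proposition 3.1.** *Explore-then-commit algorithms achieve expected regret*

*(a) $O(\min\{T,\ p^{1/3}(kT)^{2/3}\})$ on $k$-sparse instances;*

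*(b) $O((s\mathcal A^s\log(N\mathcal AT))^{1/3}T^{2/3})$ on unknown $s$-networks.*

Part (a) is the bound of [1], stated in expectation. Part (b) is elementary and serves only for comparison. We claim no novelty for either, and include short proofs in Appendix A.

## 4 A Lower Bound for Adaptive Algorithms

### 4.1 The Hard Instance

Choose integers $b\ge d\ge1$, $j\ge1$ and $w>3j$, and put
$$q=2^b,\qquad D=2^d,\qquad \tau=q^{-j},\qquad B=\tfrac12D^{w-3j},\qquad J=\lfloor k/(2q)\rfloor .$$
We require
$$\tau\le(40NkT)^{-14},\qquad 2q^3\le k,\qquad b\,(3jD)^w\,2^{6j}\le N/32. \tag{1}$$
Let $\mathbb F$ be the field of order $q$, and let $\mathbb K$ be its extension of degree $j$.

**Addresses and valid actions.** An *address* is a pair $u=(y,\sigma)\in\mathbb F^w\times\mathbb K^4$. After fixing a basis of $\mathbb K$ over $\mathbb F$, we regard it as a point of $\mathbb F^{w+4j}$ with coordinates $Y_1,\dots,Y_w,X_1,\dots,X_{4j}$.

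For $h=1,2$, let $\mathcal P_h$ be the space of polynomials over $\mathbb F$ with degree at most $hjD$ in each $Y_l$ and total degree at most $hj$ in $X$. By (1),
$$b\dim\mathcal P_2=b\,(2jD+1)^w\binom{6j}{2j}\le N/32 .$$
We read the leading bits of an action $\mathbf a$, in blocks of $b$, as one element of $\mathbb F\cong\mathbb F_2^b$ for each non-constant monomial of $\mathcal P_2$. This defines an $\mathbb F$-linear functional $\Lambda_{\mathbf a}:\mathcal P_2\to\mathbb F$ with $\Lambda_{\mathbf a}(1)=1$. There are at most $2^{N/32}$ such functionals. For fixed $P$, the value $\Lambda_{\mathbf a}(P)$ consists of $b$ affine forms in $\mathbf a$.

Call $\mathbf a$ *valid, with address $u$*, if $\Lambda_{\mathbf a}$ is evaluation at $u$.

**Baselines.** Unit $n$ receives the known baseline
$$c_n(\mathbf a)=\tfrac12\,\mathbf 1\{\Lambda_{\mathbf a}(P_nP_n')=\Lambda_{\mathbf a}(P_n)\Lambda_{\mathbf a}(P_n')\},$$
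which is $q^3$-sparse. Valid actions pass all $N$ of these tests. By Lemma B.1, we can choose $P_n,P_n'\in\mathcal P_1$ so that every invalid action fails at least $N/8$ of them.

**Gates.** Let $\Omega$ be the set of quadruples $\omega=(f_1,\dots,f_4)$ of polynomials in $\mathbb K[Y]$ with degree less than $D$ in each variable. Let $\mu$ be uniform on $\Omega$. For an address $u=(y,\sigma)$, put
$$\ell_u(\omega)=\sum_{l=1}^4\sigma_lf_l(y).$$
The expression $\ell_u(\omega)-1$ is a polynomial in $(Y,X)$ with coefficients in $\mathbb K$. The product of its $j$ Galois conjugates is a polynomial $H_\omega\in\mathcal P_1$. At an address $u$, the value of $H_\omega$ is the field norm of $\ell_u(\omega)-1$, so it vanishes exactly when $\ell_u(\omega)=1$. Define the *gate*
$$g_\omega(\mathbf a)=\mathbf 1\{\Lambda_{\mathbf a}(H_\omega)=0\}.$$
Its value on valid actions with address $u$ is $g_\omega(u)=\mathbf 1\{\ell_u(\omega)=1\}$.

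Let $U$ be the set of addresses with $\sigma\ne0$. A random gate equals one at a given $u\in U$ with probability only $\tau=q^{-j}$, although it is $q$-sparse. This gap between rarity and sparsity is the reason for taking norms.

**Rewards.** Draw $u$ uniformly from $U$. Then draw $\omega_1,\dots,\omega_{NJ}$ independently from $\mu_u=\mu(\,\cdot\mid g_\omega(u)=1)$. Give each unit $n$ its own set $I_n$ of $J$ indices, and set
$$r_n=c_n+\eta\sum_{i\in I_n}g_{\omega_i},\qquad \eta=\Delta/J, \tag{2}$$
where $\Delta=\frac18\min\{1,(BJ^2/T)^{1/3}\}$. Each $r_n$ takes values in $[0,1]$ and has sparsity at most $q^3+Jq\le k$.

### 4.2 Regret Analysis

We prove the following in Appendix B.

**Theorem 4.1.** *For every $\alpha\ge1$ and $\varepsilon\in(0,1/3)$ there are $C$ and $N_0$ with the following property. Suppose $N\ge N_0$, $k\ge(\log N)^C$ and $T\le N^\alpha$. Then for every $\mathcal A$ and every algorithm there is a $k$-sparse instance on which*
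$$\mathrm{Reg}_T\ \ge\ \tfrac1{16}\min\big\{T,\ N^{1/3-\varepsilon}(kT)^{2/3}\big\}$$
*with probability at least $1/4$.*

Valid actions are cheap, but they rarely activate a gate. Invalid actions have constant cost, and each reveals about $\eta^2$ nats per gate. The algebraic part of the proof shows that $B$ nats about a gate leave its value at almost every address essentially unpredictable. The error is small enough to survive pooling over all $NJ$ gates. Finding $u$ therefore takes about $BJ^2/\Delta^2$ expensive rounds, while missing it costs about $\Delta T$. The parameters can be chosen with $B$ nearly $N$ and $J$ nearly $k$.

**Comparison to other bounds.** The theorem holds throughout the polynomial range of horizons, and not only near $T=Nk^2$, where learning first becomes possible. It therefore rules out any guarantee of the form
$$N^{1/3-\varepsilon}(kT)^{2/3}+\mathrm{poly}(N,k)\sqrt T.$$
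In particular, the dependence on $N$ cannot be moved into a lower-order term.

## 5 A Sharp Lower Bound for Explore-Then-Commit

An *explore-then-commit* algorithm draws a schedule of actions before seeing any data. It follows the schedule until a stopping time, and then repeats a single action. The stopping time and the final action may depend on the data in any way. This covers Algorithm 2 of [1] and its cross-validated version.

### 5.1 Regret Analysis

We prove the following in Appendix C.

**Theorem 5.1.** *There is a universal $c>0$ such that the following holds whenever $p\ge1/c$ and $\max\{4,\log_2\mathcal A\}\le k\le2^{p/500}$. For every $T$ and every explore-then-commit algorithm, there is a $k$-sparse instance on which*
$$\mathrm{Reg}_T\ge c\min\{T,\ (N\log_2\mathcal A)^{1/3}(kT)^{2/3}\}$$
*with probability at least $1/4$.*

This matches Proposition 3.1(a), including the factor $\log\mathcal A$. No change of design, estimator or stopping rule gains more than a constant.

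## 6 Conclusion

The rate $N^{1/3}(kT)^{2/3}$ is, up to $N^{o(1)}$, the minimax regret for Fourier-sparse rewards at polynomial horizons, provided $k$ exceeds every power of $\log N$. Polynomially better guarantees for network bandits must therefore use more about the network than the sparsity of its Fourier representation. Two questions remain open for fully adaptive algorithms: whether the $N^{o(1)}$ loss can be removed, and how the regret depends on $N$ when $k$ is constant.

## A Proof of Proposition 3.1

In both parts we explore uniformly for $E$ rounds, form estimates $\hat r_n$, and commit to a maximizer of their average. If the stated $E$ exceeds $T$, the trivial bound $T$ suffices.

(a) Fix a unit with coefficients $\theta$, and let $\tilde\theta_S=E^{-1}\sum_{t\le E}R_{nt}\chi_S(\mathbf a_t)$. The centred summands are sub-Gaussian with variance proxy 2. Hence $\rho=\|\tilde\theta-\theta\|_\infty$ satisfies $\mathbb E\rho\le3\sqrt{p/E}$.

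Keep the $k$ entries of $\tilde\theta$ that are largest in magnitude. If a non-zero coefficient is discarded, then some zero coefficient is kept, so the discarded one has magnitude at most $2\rho$. Thus $\|\hat r_n-r_n\|_\infty\le3k\rho$, and the expected regret is at most $E+18Tk\sqrt{p/E}$. Take $E=\lceil p^{1/3}(kT)^{2/3}\rceil$.

(b) A *cylinder* fixes the treatments of at most $s$ units. There are at most $(1+N\mathcal A)^s$ cylinders. Put
$$\Gamma=\log\big(3NT(1+N\mathcal A)^s\big),\qquad E=\lceil8(\mathcal A^s\Gamma)^{1/3}T^{2/3}\rceil,\qquad \rho=\sqrt{5\mathcal A^s\Gamma/E}.$$
If $E\le T$, then $E\ge8\mathcal A^s\Gamma$. Chernoff and sub-Gaussian bounds show that, with probability at least $1-1/T$, every cylinder is sampled at least $E/(2\mathcal A^s)$ times and every unit's empirical cylinder means are accurate to within $\rho$.

Let $\hat r_n$ be any function of at most $s$ units whose cylinder means are within $\rho$ of the empirical ones. Let $I$ and $I'$ be the neighbourhoods of $r_n$ and $\hat r_n$, and let $\Pi_I$ average over the treatments outside $I$. The difference $f=\hat r_n-r_n$ satisfies
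$$f=\Pi_If+\Pi_{I'}f-\Pi_{I\cap I'}f,$$
so $\|f\|_\infty\le6\rho$. The expected regret is at most $E+12\rho T+1$. ∎

## B Proofs for Adaptive Algorithms

### B.1 Helper Lemmas: Algebra

**Lemma B.1 (Validity tests).** *There are $P_n,P'_n\in\mathcal P_1$, for $n\in[N]$, such that every invalid action fails at least $N/8$ tests.*

*Proof.* Suppose $\Lambda(PP')=\Lambda(P)\Lambda(P')$ for all $P,P'\in\mathcal P_1$. Let $u$ be the point whose coordinates are the values of $\Lambda$ on the variables. By induction on degree, $\Lambda$ agrees with evaluation at $u$ on the monomials of $\mathcal P_1$. Every monomial of $\mathcal P_2$ is a product of two of these, so $\Lambda$ is evaluation at $u$.

For an invalid action, $\Lambda(PP')-\Lambda(P)\Lambda(P')$ is therefore a non-zero bilinear form. It is non-zero at a uniform pair with probability at least $(1-1/q)^2\ge1/4$. Draw the $N$ pairs independently. By Hoeffding's inequality, fewer than $N/8$ tests fail with probability at most $e^{-N/32}$. A union bound over at most $2^{N/32}$ functionals finishes the proof. ∎

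For $\mathcal Y\subseteq\mathbb F^w$, let $\mathrm{rk}(\mathcal Y)$ be the $\mathbb K$-rank of the evaluation maps at its points, acting on polynomials of degree less than $D$ in each variable.

**Lemma B.2 (Rank of a point set).** *With $\gamma=d/b$, we have $\mathrm{rk}(\mathcal Y)\ge|\mathcal Y|^\gamma$.*

*Proof.* We use induction on $w$. The case $w=0$ is trivial. Slice $\mathcal Y$ by its last coordinate, and let the slice sizes be $z_1\ge\dots\ge z_q$. By Lagrange interpolation in the last variable, a polynomial can be prescribed independently on the hyperplanes containing the $D$ largest slices. Thus $\mathrm{rk}(\mathcal Y)\ge\sum_{l\le D}z_l^\gamma$, and it remains to show that
$$\Big(\sum_{l\le D}z_l^\gamma\Big)^{1/\gamma}\ge\sum_{l\le q}z_l .$$
Since $0<\gamma\le1$, the left side is homogeneous and superadditive in $z$. Every non-increasing non-negative vector is a non-negative combination of vectors consisting of $i$ ones followed by zeros. For these vectors the inequality reads $\min\{i,D\}^{1/\gamma}\ge i$, which holds because $D^{1/\gamma}=q$. ∎

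Below, norms of functions on $\Omega$ are taken with respect to $\mu$. For a distribution $\pi$ on $\Omega$, write
$$\lambda_u(\pi)=\pi\big(g_\omega(u)=1\big)/\tau .$$

**Lemma B.3 (Gates remain unpredictable).** *For every distribution $\pi$ on $\Omega$,*
$$\frac1{|U|}\sum_{u\in U}|\lambda_u(\pi)-1|\le\sqrt{6\tau}\ \|\pi/\mu\|_2^{1/B}.$$

*Proof.* Let $\phi(\omega,\omega')$ be the fraction of $y\in\mathbb F^w$ at which the vectors $\omega(y),\omega'(y)\in\mathbb K^4$ are linearly dependent. We first show that
$$\mathbb E_{\mu\otimes\mu}\,\phi^{2B}\le(3\tau^3)^{2B}. \tag{3}$$
The left side is the probability of dependence at each of $2B$ independent uniform points. Reveal these points, and the values of the eight polynomials at them, one point at a time.

Consider the set of points whose evaluation map lies in the span of those already revealed. It has rank at most $2B=D^{w-3j}$. By Lemma B.2 it has at most $q^{w-3j}$ elements, so the next point falls in it with probability at most $\tau^3$. Otherwise the two new vectors are conditionally independent and uniform. They are then linearly dependent with probability at most $\tau^4+\tau^3$. This proves (3).

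If $\omega(y)$ and $\omega'(y)$ are linearly independent and $\sigma$ is uniform on $\mathbb K^4$, then $g_\omega(y,\sigma)$ and $g_{\omega'}(y,\sigma)$ are independent Bernoulli$(\tau)$ variables. In that case $(g_\omega/\tau-1)(g_{\omega'}/\tau-1)$ averages to zero over $\sigma$. In every case it is at most $\tau^{-2}$. Since $U$ contains at least half of all addresses,
$$\frac1{|U|}\sum_{u\in U}(\lambda_u(\pi)-1)^2\le2\tau^{-2}\,\mathbb E_{\pi\otimes\pi}\phi .$$
By Jensen's inequality, Cauchy–Schwarz and (3),
$$\mathbb E_{\pi\otimes\pi}\phi\le\big(\mathbb E_{\pi\otimes\pi}\phi^B\big)^{1/B}\le\Big(\|\pi/\mu\|_2^2\,\big(\mathbb E_{\mu\otimes\mu}\phi^{2B}\big)^{1/2}\Big)^{1/B}\le3\tau^3\|\pi/\mu\|_2^{2/B}.$$
Combine the last two displays and apply Cauchy–Schwarz over $u$. ∎

### B.2 Helper Lemmas: Information

The set-up of this subsection applies to any rewards of the form (2). We allow any finite probability space $(\Omega,\mu)$ of $\{0,1\}$-valued gates, any known baselines, and any designation of actions as valid or invalid. The set $U$ may be any finite set of actions with $\mu(g_\omega(u)=1)=\tau$.

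Let $\mathbb P_u$ be the law of the interaction when all $\omega_i$ are drawn from $\mu_u$. Let $\mathbb Q$ be its law when all are drawn from $\mu$.

**The view of one gate.** Write $Z_{nt}=(V_{nt}+V'_{nt})/\sqrt2$, where $V$ and $V'$ are independent standard Gaussian arrays. Let $W\sim\mathcal N(0,I_T)$ be independent of everything else, and let $\xi$ be the learner's random seed. The variables $V,V',W$ serve only the analysis.

Fix $i\in I_n$, and define
$$x_{\omega,t}=\sqrt2\,\eta\,g_\omega(\mathbf a_t)\,\mathbf 1\{\mathbf a_t\text{ invalid}\},\qquad o_t=g_{\omega_i}(\mathbf a_t)\,\mathbf 1\{\mathbf a_t\text{ valid}\}.$$
The *view* $\mathcal H_i$ consists of:

- the *background* $\big(\xi,\ V,\ (V'_{n'})_{n'\ne n},\ (\omega_{i'})_{i'\ne i}\big)$, which is independent of $\omega_i$;
- the triples $\big(o_t,\ V'_{nt}+x_{\omega_i,t},\ W_t+x_{\omega_i,t}\big)$ for $t\le T$.

The background and the first $t$ triples determine all rewards up to round $t$, and hence $\mathbf a_{t+1}$. Call $\omega$ *consistent* if $g_\omega(\mathbf a_t)=o_t$ in every valid round. If $\omega_i\sim\mu$, its posterior given $\mathcal H_i$ is therefore
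$$\pi_i(\omega)\propto\mu(\omega)\,\mathbf 1\{\omega\text{ consistent}\}\,L_\omega,\qquad L_\omega=\exp\big(\langle z,x_\omega\rangle-|x_\omega|^2\big), \tag{4}$$
where $z=V'_n+W+2x_{\omega_i}$ is the sum of the two Gaussian coordinates of the triples. This formula does not depend on the laws of the other gates.

**Lemma B.4 (Information in one view).** *Suppose the learner plays at most $E$ invalid actions on every history. For the construction of Section 4.1, and also for any family of gates when no action is valid,*
$$\mathbb E_{\mathbb Q}\|\pi_i/\mu\|_2\le e^{1+6E\eta^2}.$$

*Proof.* Call a valid round *fresh* if the functional $\ell_{u_t}$ of its address lies outside the $\mathbb K$-span of the functionals from earlier fresh rounds with outcome $o=1$. Those earlier functionals are linearly independent and all equal $1$ at $\omega_i$. So in a valid round that is not fresh, $o_t$ is determined by the past. If $\nu$ fresh rounds have outcome $1$, then
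$$\mu(\text{consistent})\le\tau^\nu .$$

Define a reference law $\mathbb M$ on views as follows. The background is distributed as under $\mathbb Q$. Both Gaussian coordinates of each triple are independent $\mathcal N(0,1)$ variables. In a fresh round, $o_t$ is Bernoulli$(1/(T+1))$. In any other round it takes its determined value.

Let $\mathcal L_\omega$ be the density, with respect to $\mathbb M$, of the view given $\omega_i=\omega$. Since $(1-\frac1{T+1})^T\ge e^{-1}$,
$$\mathcal L_\omega\le e\,(T+1)^\nu\,\mathbf 1\{\omega\text{ consistent}\}\,L_\omega .$$
Hölder's inequality gives
$$\|\mathcal L\|_2\le e\,(T+1)^\nu\tau^{\nu/4}\|L\|_4\le e\|L\|_4 .$$
The last step uses $\tau\le(T+1)^{-4}$, which follows from (1). If no action is valid, it holds because $\nu=0$.

Under $\mathbb M$, the coordinate $x_{\omega,t}$ is predictable and $z_t$ is conditionally $\mathcal N(0,2)$. Thus $\exp(4\langle z,x_\omega\rangle-16|x_\omega|^2)$ has mean one. Since $|x_\omega|^2\le2E\eta^2$, we obtain $\mathbb E_{\mathbb M}L_\omega^4\le e^{24E\eta^2}$.

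Finally, the view has density $\|\mathcal L\|_1$ under $\mathbb Q$, and $\pi_i/\mu=\mathcal L/\|\mathcal L\|_1$. Therefore
$$\mathbb E_{\mathbb Q}\|\pi_i/\mu\|_2=\mathbb E_{\mathbb M}\|\mathcal L\|_2\le e\,\big(\mathbb E_{\mathbb M}\|L\|_4^4\big)^{1/4}\le e^{1+6E\eta^2}.\qquad∎$$

We next pass from one gate to all of them by planting the gates one at a time. The difficulty is that $\pi_i$ depends on $V'_n$. Computing $V_n'$ requires the gates already planted, and those may reveal $u$. We control $V'_n$ through its twin $V_n$, which is harmless to disclose.

We use the following form of Gaussian concentration [12]. If two Borel sets are at Euclidean distance at least $\rho$, then the product of their standard Gaussian measures is at most $e^{-\rho^2/4}$.

**Lemma B.5 (From one summand to a sum).** *Suppose that $\kappa>0$ and that, for every $i$,*
$$\frac1{|U|}\sum_{u\in U}\mathbb E_{\mathbb Q}|\lambda_u(\pi_i)-1|\le\kappa .$$
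*Then, for any events $F_u$ determined by $\xi$ and the observed rewards,*
$$\frac1{|U|}\sum_{u\in U}\big(\mathbb Q(F_u)-\mathbb P_u(F_u)\big)\le3NJ\kappa^{1/7}.$$

*Proof.* We may assume that $\delta=\kappa^{1/7}<1$. Fix $u$. Let $\mathbb P^i$ draw the first $i$ gates from $\mu_u$ and the rest from $\mu$. Let $\mathcal G_i$ be the $\sigma$-field generated by $\xi$, the rewards, $V$, and $\omega_{i+1},\dots,\omega_{NJ}$. Put
$$d_i=\sup_{F\in\mathcal G_i}\big(\mathbb Q(F)-\mathbb P^i(F)\big).$$
Then $d_0=0$. It suffices to prove
$$d_i\le d_{i-1}+2\delta+\delta^{-6}\,\mathbb E_{\mathbb Q}|\lambda_u(\pi_i)-1|, \tag{5}$$
since the lemma follows by summing over $i$ and averaging over $u$.

*Step 1: change of measure.* Let $i\in I_n$. By (4), we can write $(1-\lambda_u(\pi_i))_+=\psi(V'_n+W)$, where the function $\psi:\mathbb R^T\to[0,1]$ is determined by the actions and $\omega_i$. Set
$$\Phi(v)=\mathbb E_W\,\psi(v+W).$$
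The random function $\Phi$ is $\mathcal G_{i-1}$-measurable. Hence so is the event $G=\{\Phi(V_n)\le\delta^6\}$.

Let $F\in\mathcal G_i$. This event is determined by $\mathcal H_i$ and does not involve $W$. Also $d\mathbb P^i/d\mathbb P^{i-1}=g_{\omega_i}(u)/\tau$. Conditioning on $\mathcal H_i$ and then integrating out $W$ gives
$$\begin{aligned}\mathbb P^i(F)=\mathbb E^{i-1}\big[\mathbf 1_F\,\lambda_u(\pi_i)\big]&\ge\mathbb E^{i-1}\big[\mathbf 1_F(1-\Phi(V'_n))\big]\\&\ge\mathbb P^{i-1}(F\cap G)-\mathbb E^{i-1}\big[\mathbf 1_G\,\Phi(V'_n)\big].\end{aligned}\tag{6}$$

*Step 2: symmetrization.* A Gaussian shift and Cauchy–Schwarz give, for all $v,v'$,
$$\Phi(v')\le\Phi(v)^{1/2}\,e^{|v-v'|^2/2}.$$
So the sets $\{\Phi\le\delta^6\}$ and $\{\Phi\ge\delta\}$ are at squared distance at least $4\log(1/\delta)$.

Condition on $\xi$, all the gates, and the noise $Z$. This fixes the actions and $\Phi$. The vectors $V_n$ and $V'_n$ now have the same law, namely $\mathcal N(Z_n/\sqrt2,\ I_T/2)$. By Gaussian concentration, the product of the measures of the two sets under this law is at most $\delta^2$. One of the sets therefore has measure at most $\delta$.

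Consequently, the event $G\cap\{\Phi(V'_n)\ge\delta\}$ has probability at most $\delta$, whatever the dependence between $V_n$ and $V_n'$. It follows that
$$\mathbb E^{i-1}\big[\mathbf 1_G\,\Phi(V'_n)\big]\le2\delta. \tag{7}$$
The same equality of conditional laws holds under $\mathbb Q$. With Markov's inequality it gives
$$\mathbb Q(G^c)\le\delta^{-6}\,\mathbb E_{\mathbb Q}\Phi(V_n)=\delta^{-6}\,\mathbb E_{\mathbb Q}\Phi(V'_n)\le\delta^{-6}\,\mathbb E_{\mathbb Q}|\lambda_u(\pi_i)-1|. \tag{8}$$

*Step 3: induction.* Since $F\cap G\in\mathcal G_{i-1}$,
$$\mathbb P^{i-1}(F\cap G)\ge\mathbb Q(F\cap G)-d_{i-1}\ge\mathbb Q(F)-\mathbb Q(G^c)-d_{i-1}.$$
Together with (6)–(8), this proves (5). ∎

### B.3 Proof of Theorem 4.1

We first work with any parameters satisfying (1).

**The optimum stays hidden.** Put $E=\lfloor B/\eta^2\rfloor$. Truncate the given learner: once it has played $E$ invalid actions, replace any further invalid action by a fixed valid one. By Lemmas B.3 and B.4 and Jensen's inequality, the truncated learner satisfies the hypothesis of Lemma B.5 with
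$$\kappa=\sqrt{6\tau}\,e^{(1+6E\eta^2)/B}\le e^7\sqrt{6\tau}.$$
By (1), $3NJ\kappa^{1/7}\le10Nk\tau^{1/14}\le1/4$.

Let $F_u$ be the event that the truncated learner never plays a valid action with address $u$. At most $T$ addresses are played, so the average of $\mathbb Q(F_u)$ over $U$ is at least $1-T/|U|\ge3/4$. The average of $\mathbb P_u(F_u)$ is therefore at least $1/2$.

**All other actions are suboptimal.** Under $\mathbb P_u$, address $u$ earns the largest possible average reward, $1/2+\Delta$. By Lemma B.1, every invalid action earns at least $1/16$ less.

Consider an address $u'\ne u$. The values of $\ell_u$ on constant and linear polynomials determine $u$, because $\sigma\ne0$. Hence $\ell_{u'}\ne\ell_u$. If the two functionals are linearly independent, then $\mu_u(g_\omega(u')=1)=\tau$. Otherwise $\ell_{u'}$ is a multiple of $\ell_u$ by a scalar other than $1$, and this probability is zero.

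Thus at least half of the gates equal one at $u'$ with probability at most $2^{NJ}\tau^{NJ/2}\le4^{-N}$. There are at most $2^{N/32}$ addresses. So with probability at least $3/4$, every address other than $u$ has a gap of at least $\Delta/2$.

**Regret.** With probability at least $1/4$, both this gap event and $F_u$ occur. Run the original and truncated learners on the same randomness. There are two cases.

- The original learner plays more than $E$ invalid actions. Its regret is then at least $BJ^2/(16\Delta^2)\ge\Delta T/2$.
- The two learners coincide. Every round then costs at least $\min\{1/16,\Delta/2\}=\Delta/2$.

By averaging, there is a fixed instance on which, with probability at least $1/4$,
$$\mathrm{Reg}_T\ge\frac{\Delta T}2\ge\frac1{16}\min\Big\{T,\ B^{1/3}\Big(\frac{kT}{4q}\Big)^{2/3}\Big\}. \tag{9}$$
Here we used $J\ge k/(4q)$.

**Choice of parameters.** We may assume that $\alpha$ is an integer. We may also assume $k\le N^\alpha$: the class of instances grows with $k$, and at $k=N^\alpha$ the minimum in the theorem already equals $T$. Let $L=\log_2N$, and take
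$$M=\Big\lceil\frac{168\alpha}{\varepsilon}\Big\rceil,\quad d=\Big\lceil\frac{\log_2L}{\varepsilon}\Big\rceil,\quad b=Md,\quad j=\Big\lceil\frac{56\alpha L}{b}\Big\rceil,\quad w=\Big\lfloor\frac{(1-\varepsilon)L}{d}\Big\rfloor .$$
For large $N$, the three conditions in (1) hold:

- We have $q^j\ge N^{56\alpha}\ge(40NkT)^{14}$.
- We have $q=D^M\le(2L^{1/\varepsilon})^M$. So $2q^3\le k$ if we take $C=3M/\varepsilon+1$.
- Since $j=o(L)$, we have $b\,2^{6j}=N^{o(1)}$ and $3j\le L\le D^\varepsilon$. The latter gives $(3jD)^w\le D^{(1+\varepsilon)w}\le N^{1-\varepsilon^2}$.

Moreover, $D^w\ge N^{1-\varepsilon}/D$ and $D^{3j}\le N^\varepsilon D^3$. Hence
$$B\ge N^{1-2\varepsilon}/(2D^4),$$
and in particular $w>3j$ for large $N$. Since $D$ and $q$ are polylogarithmic in $N$, we have $B^{1/3}(4q)^{-2/3}\ge N^{1/3-\varepsilon}$ for large $N$. Substituting into (9) proves the theorem. ∎

## C Proof for Explore-Then-Commit

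Put
$$m=\lfloor p/16\rfloor,\qquad J=k-2,\qquad \Delta=\tfrac14\min\{1,(mJ^2/T)^{1/3}\},\qquad E=\lfloor\Delta T\rfloor .$$
In this appendix, the address $y(\mathbf a)$ of an action is its first $m$ bits, and $U=\mathbb F_2^m$. For $\omega=(S,h)$ uniform on $\mathbb F_2^m\times\mathbb F_2$, let
$$g_\omega(\mathbf a)=\mathbf 1\{\langle S,y(\mathbf a)\rangle=h\},$$
so that $\tau=1/2$. We designate every action as invalid.

The schedule is independent of the data. So there is a bit $\beta$ such that, with probability at least $1/2$, at least half of the first $E+1$ scheduled actions have last bit different from $\beta$. Use the rewards (2) with $c_n(\mathbf a)=\frac12\mathbf 1\{a_p=\beta\}$. They take values in $[0,1]$ and have sparsity at most $J+2=k$.

The functions $\omega\mapsto2g_\omega(u)-1$, for $u\in U$, are orthonormal. By Bessel's inequality and Cauchy–Schwarz,
$$\frac1{|U|}\sum_u|\lambda_u(\pi)-1|\le2^{-m/2}\|\pi/\mu\|_2 .$$
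Apply Lemmas B.4 and B.5 to the first $E$ rounds. Since $E\eta^2\le m/64$, we may take $\kappa=e\,2^{-m/4}$. Averaged over $u$, the $\mathbb P_u$-probability of committing to address $u$ by the end of round $E$ is then at most
$$2^{-m}+4Nk\,2^{-m/28}.$$
This is at most $1/8$ for large $p$, because $N\le p$ and $k\le2^{p/500}$.

At any other address, the $NJ\ge p/2$ gates are independent fair bits. By Hoeffding's inequality and a union bound, every other address has a gap of at least $\Delta/4$, except with probability $2^me^{-p/16}$. This is also at most $1/8$ for large $p$.

With probability at least $1/2-1/8-1/8=1/4$, one of two things therefore happens.

- The algorithm follows its schedule for at least $E+1$ rounds. Its choices of the last bit then cost at least $(E+1)/4\ge\Delta T/4$.
- It commits by round $E$ to a wrong address. It then pays at least $\Delta/4$ in each of at least $3T/4$ rounds.

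In both cases $\mathrm{Reg}_T\ge3\Delta T/16$. Averaging over the instance, and using $J\ge k/2$ and $m\ge p/32$, proves Theorem 5.1. ∎
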